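\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\G}{\mathbf{G}}
\newcommand{\OG}{\overline{G}}

\begin{document}

\title{Comparing Alliance Mechanisms in General Lotto Games: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When can two allies both gain by trading resources and prizes? In the
Coalitional General Lotto game, two Players facing one Adversary may transfer
any amount of budget, of contest valuation, or of both. Shah and Marden showed
that these three mechanisms reach the same maximum total payoff, but differ in
when they can help both Players: the first two do so in overlapping sets of
games, neither containing the other, and the third does so in almost every
game. We give a short proof of both results, starting from the equilibrium
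payoff of the one-versus-one game. The intermediate value theorem replaces the
case-by-case gradient computations for joint transfers, and a symmetry between
small budgets and valuations separates the other two mechanisms. The proof also
identifies the exceptional set: a mutually beneficial joint transfer exists if
and only if the Players' ratios of valuation to budget differ.
\end{abstract}

\begin{IEEEkeywords}
game theory, alliances, General Lotto, resource allocation
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{C}{ompetitors} with a common opponent can cooperate by moving
resources between them or by reassigning the prizes that they pursue. The
\emph{Coalitional General Lotto game} of Kovenock and Roberson \cite{kr12} is a
standard model for comparing these options. Two Players fight the same
Adversary on separate fronts, and the Adversary divides a fixed budget between
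the fronts after seeing what the Players have exchanged.

Kovenock and Roberson determined when a \emph{budget transfer} helps both
Players, and showed that their total payoff is largest when budgets are
proportional to valuations. Later work treats lossy transfers \cite{spm24} and
uncertain budgets \cite{hsm26}. Shah and Marden \cite{sm24,sm26} added
\emph{contest transfers} and \emph{joint transfers}, and in \cite{sm26} they
compared all three mechanisms.

The existing proofs follow the seven forms that the Adversary's best response
can take. The proof of the comparison in \cite{sm26} describes all games with a
mutually beneficial contest transfer by examining twenty-three transitions
between these forms, and it takes the corresponding description for budget
transfers from \cite{kr12}. For joint transfers it relies on \cite{sm24}, which
computes both Players' payoff gradients form by form and discards several
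hypersurfaces on which that test is inconclusive.

This paper reproves the comparison without those analyses. We organize it
around two questions:

\begin{itemize}
\item[Q1:] In which games can each mechanism raise both Players' payoffs, and
do these sets of games differ?
\item[Q2:] How high can each mechanism raise the sum of the payoffs?
\end{itemize}

Call a game \emph{balanced} if the Players have equal ratios of valuation to
budget. The answers are as follows.

\smallskip
\noindent A1: \textbf{Theorem~\ref{thm:mutual}} recovers all of
\cite[Theorem~1]{sm26}, and shows in addition that joint transfers fail only in
balanced games. Joint transfers can move the Players along a path of nearly
balanced games. Their total payoff exceeds its initial value on the whole path,
while each Player loses at one end, so somewhere their gains are equal and
positive. The remaining statements need only four examples. We choose them with
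small budgets, where the payoffs are symmetric in budgets and valuations.

\smallskip
\noindent A2: \textbf{Theorem~\ref{thm:collective}} recovers
\cite[Theorem~2]{sm26}. The Adversary can always divide its budget in
proportion to the Players' budgets. This bounds their total payoff, and the
bound is attained exactly in balanced games, which every mechanism can reach.

\smallskip
The only result that we import is Fact~\ref{fact:lotto}, which defines the
payoffs of the model. Our two lemmas contain known formulas; we credit them
where they appear and prove them from scratch. We do not rederive the full
description of the contest-transfer region in the appendix of \cite{sm26}, as
neither theorem states or needs it.

\section{Model}

We use the model of \cite{sm26}, written in terms of one scalar function.

\subsection{General Lotto Game}

A Player with budget $x>0$ and an Adversary with budget $a\ge 0$ compete for
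finitely many contests of total valuation $\phi$. Each independently chooses a
random nonnegative allocation to the contests whose expected sum is within
budget. The larger allocation wins each contest, and ties go to the Player.

\begin{fact}[Kovenock and Roberson \cite{kr21}]\label{fact:lotto}
The equilibrium payoff of the Player is $\phi f(a/x)$, where
\begin{equation}
f(t)=\begin{cases}1-t/2, & 0\le t\le 1,\\ 1/(2t), & t\ge 1.\end{cases}
\end{equation}
The Adversary receives the rest of $\phi$.
\end{fact}

Note that $0<f\le 1$, and that $f$ is continuously differentiable with
$f'(t)=-\frac12\max\{1,t\}^{-2}$.

\subsection{Coalitional General Lotto Game}

\noindent\textbf{Stage 0 (Initialization):} A game is a tuple
$G=(\phi_1,\phi_2,X_1,X_2)\in\G=\mathbb{R}_{>0}^4$, known to all agents. Player
$i$ has budget $X_i$ and contests worth $\phi_i$, and the Adversary has budget
$1$. We write
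\[
\Phi=\phi_1+\phi_2,\qquad X=X_1+X_2,
\]
and call $G$ \emph{balanced} if $\phi_1/X_1=\phi_2/X_2$.

\smallskip
\noindent\textbf{Stage 1 (Alliance Formation):} The Players publicly choose a
transfer.

\begin{definition}[Transfers]
A \emph{joint transfer} $(\tau,\nu)\in(-X_2,X_1)\times(-\phi_2,\phi_1)$
replaces $G$ by
\[
\OG=(\phi_1-\nu,\ \phi_2+\nu,\ X_1-\tau,\ X_2+\tau).
\]
It is a \emph{budget transfer} if $\nu=0$ and a \emph{contest transfer} if
$\tau=0$.
\end{definition}

Thus joint transfers reach exactly the games in $\G$ with the same totals
$\Phi$ and $X$.

\smallskip
\noindent\textbf{Stage 2 (Adversary Optimization):} The Adversary sends $a_i$
to front $i$ so as to maximize its own payoff. Since $f$ is strictly
decreasing, it spends everything. In a game $G$, it therefore takes $a_1=a$ and
$a_2=1-a$, where $a\in[0,1]$ minimizes
\begin{equation}\label{eq:S}
S_G(a)=\phi_1 f(a_1/X_1)+\phi_2 f(a_2/X_2).
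\end{equation}
After a transfer, it does the same with $\OG$ in place of $G$. Our results hold
for every rule for choosing among several minimizers.

\smallskip
\noindent\textbf{Stage 3 (Budget Allocation):} The two Lotto games are played.
Let $u_i(G)=\phi_i f(a_i/X_i)$ be Player $i$'s payoff at the chosen minimizer,
so that
\begin{equation}\label{eq:basic}
0<u_i(G)\le\phi_i,\qquad u_1(G)+u_2(G)=\min_{[0,1]} S_G.
\end{equation}
The payoff after a transfer is $U_i(\tau,\nu)=u_i(\OG)$.

\section{Results}

\subsection{Mutually Beneficial Alliances}

We begin with Q1.

\begin{definition}[Mutual benefit]
A transfer $(\tau,\nu)$ is \emph{mutually beneficial} if
$U_i(\tau,\nu)>U_i(0,0)$ for both $i=1$ and $i=2$.
\end{definition}

\begin{theorem}[Comparison for mutual benefit]\label{thm:mutual}
Write $\G^\tau$, $\G^\nu$, and $\G^{\tau,\nu}$ for the sets of games that admit
a mutually beneficial budget, contest, and joint transfer, respectively.
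\begin{itemize}
\item[a)] None of $\G^\tau$, $\G^\nu$, $\G^{\tau,\nu}$ is empty.
\item[b)] $\G^\tau\cap\G^\nu$ has nonempty interior.
\item[c)] Each of $\G^\tau\setminus\G^\nu$, $\G^\nu\setminus\G^\tau$, and
$\G^{\tau,\nu}\setminus(\G^\tau\cup\G^\nu)$ has nonempty interior.
\item[d)] $\G\setminus\G^{\tau,\nu}$ is the set of balanced games. In
particular, it has Lebesgue measure zero.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:mutual}.
\end{proof}

Theorem~1 of \cite{sm26} asserts nonemptiness in a)--c) and measure zero in d).
By the exact form of d), every unbalanced game on the hypersurfaces set aside
in \cite{sm24} also admits a mutually beneficial joint transfer. The transfer
that we construct need not be small, which is why the proof is unaffected by
points where the payoff gradients vanish or fail to exist.

\subsection{Collectively Beneficial Alliances}

We now turn to Q2.

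\begin{definition}[Collective benefit]
A transfer is \emph{collectively beneficial} if it strictly increases
$U_1+U_2$.
\end{definition}

\begin{theorem}[Comparison for collective benefit]\label{thm:collective}
In every game $G\in\G$, the maximum of $U_1+U_2$ over budget transfers, over
contest transfers, and over joint transfers is attained and equals
\begin{equation}\label{eq:W}
W=\Phi f(1/X).
\end{equation}
Each mechanism offers a collectively beneficial transfer if and only if $G$ is
unbalanced.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:collective}.
\end{proof}

The number $W$ is the payoff of a single Player who holds both budgets and all
of the contests. The two theorems together show that, for joint transfers,
mutual benefit is possible in exactly the same games as collective benefit.

\section{Conclusion}

The comparison theorems of Shah and Marden can be proved without solving the
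Adversary's problem in general. Either single mechanism can bring the alliance
to the pooled payoff $W$. Joint transfers can also control how a payoff
arbitrarily close to $W$ is divided, so they help both Players in every
unbalanced game. The differences between the single mechanisms already appear
among games with small budgets.

\appendix

\subsection{Adversary's Best Response}\label{app:response}

We need three properties of the best response. They are implicit in its
explicit solution in \cite{kr12}; see also \cite[Appendix~C]{sm26} for (i),
\cite[footnote~1]{hsm26} for uniqueness in (ii), and \cite[Case~3]{sm24} for
the formula in (iii).\footnote{Table~I of \cite{sm26} prints this formula
without the factor $1/2$ on the square root. Our version agrees with
\cite{sm24} and with Appendix~C of \cite{sm26}.} The proof below is direct.

\begin{lemma}\label{lem:response}
Let $G\in\G$, and let $W$ be as in \eqref{eq:W}.
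\begin{itemize}
\item[(i)] $u_1(G)+u_2(G)\le W$, with equality if and only if $G$ is balanced.
\item[(ii)] If $G$ is unbalanced, then $S_G$ has a unique minimizer, and
$u_1,u_2$ are continuous at $G$.
\item[(iii)] If $\phi_1,\phi_2\ge\Phi X^2$, then for $i=1,2$,
\begin{equation}\label{eq:small}
2u_i(G)=\phi_iX_i+R,\qquad R=\sqrt{\phi_1\phi_2X_1X_2}.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:S} gives $S_G'=m_2-m_1$, where
\[
m_i=\frac{\phi_i}{2X_i}\max\{1,a_i/X_i\}^{-2}.
\]
As $a$ increases, $m_1$ is nonincreasing and $m_2$ is nondecreasing, and $m_i$
is strictly monotone where $a_i>X_i$. Hence $S_G$ is convex, and a point of
$(0,1)$ is a minimizer exactly when $m_1=m_2$ there.

(i) Take the proportional split $a_i=X_i/X$. Both ratios $a_i/X_i$ equal $1/X$.
Hence $S_G=W$ at this point, and $m_1=m_2$ there if and only if $G$ is
balanced.

(ii) If there are two minimizers, then $m_1=m_2$ on the open interval between
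them. Being monotone in opposite directions, both are constant there. This
forces $m_i=\phi_i/(2X_i)$ for both $i$, so $G$ is balanced.

Now let $G_k\to G$ with $G$ unbalanced. Since $S_G(a)$ is jointly continuous in
$(G,a)$, every limit point of the minimizers chosen for $G_k$ minimizes $S_G$.
By compactness and uniqueness these minimizers converge, and so
$u_i(G_k)\to u_i(G)$.

(iii) Put $w_i=\sqrt{\phi_iX_i}$ and $w=w_1+w_2$, and take $a_i=w_i/w$. The
Cauchy--Schwarz inequality gives $w^2\le\Phi X$, so
\[
\Bigl(\frac{a_i}{X_i}\Bigr)^2=\frac{\phi_i}{X_iw^2}
>\frac{\phi_i}{\Phi X^2}\ge 1 .
\]
Thus $m_i=\phi_iX_i/(2a_i^2)=w^2/2$ for both $i$. This split is a minimizer,
and it is the only one because $S_G'$ is strictly increasing near it. Finally,
$2u_i=\phi_iX_i/a_i=w_iw=\phi_iX_i+R$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mutual}}\label{app:mutual}

We first prove d), then give a test for the two single mechanisms, and finally
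apply the test to four games.

\subsubsection{Joint transfers}

Transfers preserve $\Phi$ and $X$, and hence $W$. If $G$ is balanced,
Lemma~\ref{lem:response}(i) shows that no transfer increases the total payoff,
so none is mutually beneficial.

Let $G$ be unbalanced. By Lemma~\ref{lem:response}(i) and \eqref{eq:basic}, we
can fix $\varepsilon$ with
\[
0<\varepsilon<\min\{u_1(G),\ W-u_1(G)-u_2(G)\}.
\]
In particular, $\varepsilon<\Phi$. For $0<s<1-\varepsilon/\Phi$, consider the
games
\begin{align*}
B_s&=\bigl(s\Phi,\ (1-s)\Phi,\ sX,\ (1-s)X\bigr),\\
G_s&=\bigl(s\Phi+\varepsilon,\ (1-s)\Phi-\varepsilon,\ sX,\ (1-s)X\bigr).
\end{align*}
Each $G_s$ is reachable from $G$ by a joint transfer. The game $B_s$ is
balanced and $G_s$ is not, so the gains
\[
\Delta_i(s)=u_i(G_s)-u_i(G)
\]
are continuous in $s$ by Lemma~\ref{lem:response}(ii).

Since $0<f\le1$, we have $S_{G_s}\ge S_{B_s}-\varepsilon$ pointwise, and
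$\min S_{B_s}=W$ by Lemma~\ref{lem:response}(i). Therefore, for every $s$,
\begin{equation}\label{eq:surplus}
\Delta_1(s)+\Delta_2(s)\ge W-\varepsilon-u_1(G)-u_2(G)>0 .
\end{equation}
For $s$ near $0$, \eqref{eq:basic} gives
$u_1(G_s)\le s\Phi+\varepsilon<u_1(G)$, so $\Delta_1<0<\Delta_2$. For $s$ near
$1-\varepsilon/\Phi$, it gives $u_2(G_s)\le(1-s)\Phi-\varepsilon<u_2(G)$, so
$\Delta_2<0<\Delta_1$. By the intermediate value theorem,
$\Delta_1(s)=\Delta_2(s)$ for some $s$. By \eqref{eq:surplus}, both gains are
then positive, and $G\in\G^{\tau,\nu}$.

The balanced games form the graph of $X_2=\phi_2X_1/\phi_1$, which has measure
zero. This proves d).

\subsubsection{Budget and contest transfers}

The two inequalities in the next lemma are not new. The first is a condition of
Kovenock and Roberson \cite{kr12}, as restated in \cite[Lemma~2(ii)]{hsm26}.
The second appears in \cite[Eq.~(17)]{sm26} as a sufficient condition. Small
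budgets are also used to construct examples in \cite[Corollary~4]{hsm26}. What
shortens the argument here is that the bound $u_i\le\phi_i$ excludes every
transfer for which \eqref{eq:small} could fail.

\begin{lemma}\label{lem:test}
Suppose that $X<1$ and $\phi_iX_i>2\Phi X^2$ for $i=1,2$. Let $R$ be as in
\eqref{eq:small}, and let $(i,j)$ range over $(1,2)$ and $(2,1)$. Then
\begin{align*}
G\in\G^\tau&\iff \phi_j(X_i-X_j)>2R\ \text{ for some }(i,j),\\
G\in\G^\nu&\iff X_j(\phi_i-\phi_j)>2R\ \text{ for some }(i,j).
\end{align*}
\end{lemma}

\begin{proof}
The Adversary sends at most $1$ to each front, so
\[
\phi_i\ge u_i(G)\ge\phi_if(1/X_i)=\tfrac12\phi_iX_i>\Phi X^2 .
\]
Thus Lemma~\ref{lem:response}(iii) applies to $G$ and after every sufficiently
small transfer. It also applies after every mutually beneficial transfer,
because the new valuations then satisfy
$\overline\phi_i\ge u_i(\OG)>u_i(G)>\Phi X^2$.

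Let Player $i$ give $t\in[0,X_i)$ units of budget to Player $j$. Whenever
\eqref{eq:small} applies, twice the donor's payoff is
\[
g(t)=\phi_i(X_i-t)+\sqrt{\phi_1\phi_2(X_i-t)(X_j+t)} .
\]
The function $g$ is concave on all of $[0,X_i)$, and
\[
g'(0)=\phi_i\Bigl(\frac{\phi_j(X_i-X_j)}{2R}-1\Bigr).
\]
A mutually beneficial transfer has $g(t)>g(0)$, which forces $g'(0)>0$.
Conversely, if $g'(0)>0$, then a small $t>0$ helps the donor. The square root
must then have increased, so both terms of the recipient's payoff in
\eqref{eq:small} have increased as well. This proves the first equivalence.

The right side of \eqref{eq:small} is unchanged when $(\phi_1,\phi_2)$ and
$(X_1,X_2)$ are exchanged. The previous paragraph, with these roles exchanged,
proves the second equivalence.
\end{proof}

\subsubsection{Establishing the statements}

Let $\delta=10^{-3}$, and consider $G=(p,1,\delta,q\delta)$ with
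$1\le p,q\le6$. Lemma~\ref{lem:test} applies, since $X\le7\delta<1$ and
\[
2\Phi X^2\le686\,\delta^2<\delta\le\phi_iX_i .
\]
Here $R=\delta\sqrt{pq}$, $X_2\ge X_1$, and $\phi_1\ge\phi_2$, so the tests
become
\begin{align*}
G\in\G^\tau&\iff p(q-1)^2>4q,\\
G\in\G^\nu&\iff q(p-1)^2>4p .
\end{align*}
Four choices of $(p,q)$ give all four outcomes:
\begin{center}
\begin{tabular}{c|cc}
$(p,q)$ & $G\in\G^\tau$? & $G\in\G^\nu$?\\ \hline
$(6,6)$ & yes: $150>24$ & yes: $150>24$\\
$(1,6)$ & yes: $25>24$ & no: $0<4$\\
$(6,1)$ & no: $0<4$ & yes: $25>24$\\
$(1,2)$ & no: $1<8$ & no: $0<4$
\end{tabular}
\end{center}
The last game is unbalanced, so it lies in $\G^{\tau,\nu}$ by d). In each of
the four games, the hypotheses of Lemma~\ref{lem:test} hold strictly, and each
of its tests holds or fails strictly. Being unbalanced is also an open
condition. The outcomes therefore persist in a neighborhood in $\G$, which
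proves b) and c). Statement a) follows. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:collective}}\label{app:collective}

By Lemma~\ref{lem:response}(i), every transfer satisfies $U_1+U_2\le W$, with
equality exactly when $\OG$ is balanced. The budget transfer
$\tau=X_1-X\phi_1/\Phi$ gives Player $i$ the positive budget $X\phi_i/\Phi$.
The contest transfer $\nu=\phi_1-\Phi X_1/X$ gives Player $i$ the positive
valuation $\Phi X_i/X$. Each is admissible, is a special joint transfer, and
produces a balanced game. Hence all three maxima equal $W$. By
Lemma~\ref{lem:response}(i) again, $W$ exceeds the initial total payoff exactly
when $G$ is unbalanced. \hfill$\square$

\end{document}
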